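\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bl}{\mathbb B}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\LFM}{\mathcal L_{\mathrm{FM}}}
\newcommand{\Lpf}{\mathcal L_{\mathrm{pf}}}
\newcommand{\LOFM}{\mathcal L_{\mathrm{OFM}}}
\newcommand{\eps}{\varepsilon}

\title{Pushforward Consistency Tears the Transport Map:\\
A Sharp Threshold for Consistent Optimal Transport Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching over the straight flows of convex potentials recovers the optimal transport map. Consistent optimal transport flow matching (COFM) replaces the straightness constraint by a pushforward consistency loss, evaluated on the model's own trajectories. However, a model can evade this loss by opening gaps that its trajectories almost never visit. In this paper, we determine when doing so is optimal. Let $\lambda$ be the weight of the loss and $L\to\infty$ a bound on the Hessian of the potential. For a Gaussian source in $\R^d$, we identify the limiting objective in terms of Hessian measures: tears of codimension $j$ are controlled at the scale $\lambda\asymp L^j$. For every target with density bounded above and below on a convex body, with random or minibatch optimal pairing and no time cutoff, minimizers converge to the Brenier map as $\lambda\to\infty$ if and only if $\lambda/L^d\to\infty$. For $1\ll\lambda\ll L$, with random pairing, bounded outputs and the time cutoff used in COFM, every limiting one-step generator produces a singular distribution, whatever the compactly supported target.
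\end{abstract}

\section{Introduction}

Optimal transport (OT) selects a canonical map between two distributions, the gradient of a convex potential. Its trajectories are straight, so it generates samples in one step.

\textbf{Flow matching (FM)} learns a velocity field by regression along segments joining source and target samples \cite{Lip,Liu}. The samples are paired at random or by minibatch OT \cite{Tong}. \textbf{Optimal flow matching (OFM)} restricts this regression to the straight flows of convex potentials. It recovers the OT map for every pairing, at the price of an inner convex minimization \cite{OFM}.

\textbf{COFM}, due to Song, Wang and Sun \cite{COFM}, removes the inner problem. It trains a time-dependent convex potential and penalizes departures from straightness. Its main high-dimensional results use the \emph{pushforward consistency loss}: move a source point along its initial velocity, and check that the predicted endpoint has not changed. The identification with OT in \cite{COFM} assumes exact consistency. The error bounds there assume a Hessian bound and contain the full FM loss, which does not vanish for random pairs.

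\textbf{Gaps in the support} are a known obstacle to such identifications. Hertrich, Chambolle and Delon \cite{HCD} construct non-optimal couplings with disconnected interpolations and zero loss for gradient-constrained rectified flow. Zhang, Huang, Yu and Li \cite{PMOT} combine a loss on the model's own straight bridges with a terminal discrepancy. They prove that zero loss gives OT under smoothness and full support, and give counterexamples without full support. These are the closest results we know, and they concern exact zeros of a loss. The analysis of penalized FM in \cite{KGL} concerns a different kind of penalty, a known constraint on the generated samples.

Smooth convex potentials appear to remove the obstacle, since their trajectories from a Gaussian source cover all of space. But the model itself chooses the measure on which its consistency is tested. We therefore ask: \emph{how heavily must the pushforward loss be weighted to stop the model from hiding its inconsistency, and what is learned otherwise?} We answer in terms of the weight $\lambda$ and the Hessian bound $L$. The mechanism resembles cavitation in nonlinear elasticity \cite{Ball}, where a discontinuous deformation can have less energy than every smooth one.

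In summary, our contributions are as follows.
\begin{itemize}
\item We compute the limit of the training problem in every scaling regime. As $\lambda$ passes $L,L^2,\dots,L^d$, consistency is imposed on tears of codimension $1,2,\dots,d$ (Theorem~\ref{thm:limit}).
\item We prove that $\lambda\gg L^d$ is the exact threshold for recovering the OT map. Recovery fails even at $\lambda=\kappa L^d$ with $\kappa$ arbitrarily large, and even with minibatch OT of any fixed batch size (Theorem~\ref{thm:threshold}).
\item For $1\ll\lambda\ll L$, we prove that the limiting map has zero Jacobian determinant almost everywhere (Theorem~\ref{thm:singular}).
\end{itemize}

Section~\ref{sec:prelim} collects background, Section~\ref{sec:main} states the results with their hypotheses, and Section~\ref{sec:concl} discusses limitations. The proofs are in Appendix~\ref{app}.

\section{Preliminaries and related work}\label{sec:prelim}

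\subsection{Optimal transport and convex potentials}

Throughout, $\mu_0=\mathcal N(0,I_d)$ has density $\gamma$, and $\mu_1$ is a compactly supported probability measure. We write $[x,y]_t=(1-t)x+ty$ and denote open balls by $\Bl_r$ or $\Bl(x,r)$. Convex functions are finite on $\R^d$, except for conjugates $\bar\varphi$, and their convergence is locally uniform. We identify $\partial\varphi$ with its graph. The Brenier map is $\nabla\varphi^*$, where $\varphi^*$ is the unique convex function with $\varphi^*(0)=0$ and $(\nabla\varphi^*)_\#\mu_0=\mu_1$. It is the gradient of a Lipschitz function because $\mu_1$ has compact support.

By Alexandrov's theorem \cite[Theorem 14.25]{Villani}, at almost every $x_0$ a convex function has a Hessian $D^2\varphi(x_0)$, in the sense that
\begin{equation}\label{eq:alex}
\sup_{y\in\partial\varphi(x)}|y-\nabla\varphi(x_0)-D^2\varphi(x_0)(x-x_0)|=o(|x-x_0|).
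\end{equation}
This matrix is the density of the absolutely continuous part of the distributional Hessian.

For $a,b>0$, every $z\in\R^d$ is uniquely of the form $ax+by$ with $(x,y)\in\partial\varphi$. The Moreau envelope
\[
\mathcal M_{a,b}\varphi(z)=\min_{x'}\Big\{a\varphi(x')+\frac{|z-ax'|^2}{2b}\Big\}
\]
has value $a\varphi(x)+b|y|^2/2$ and gradient $y$ at $z$. It is convex, with $1/b$-Lipschitz gradient. For \emph{arbitrary} $x,y$,
\begin{equation}\label{eq:res}
|\nabla\mathcal M_{a,b}\varphi(ax+by)-y|\le\operatorname{dist}(y,\partial\varphi(x)).
\end{equation}
Indeed, write $ax+by=ax'+by'$ with $(x',y')\in\partial\varphi$. For $p\in\partial\varphi(x)$, monotonicity gives $(y'-p)\cdot(y-y')\ge0$, hence $|y'-y|\le|p-y|$.

We set $H_t=\mathcal M_{1-t,t}$. Then $\nabla H_t\varphi([x,y]_t)=y$ on $\partial\varphi$, so $H_t\varphi$ is the exactly consistent evolution of $\varphi$.

\subsection{Optimal flow matching}

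Let $(X_0,X_1)\sim\pi$ be a coupling of $\mu_0$ and $\mu_1$, and let $X_t=[X_0,X_1]_t$. We assume
\begin{equation}\label{eq:dom}
\pi\le B\,\mu_0\otimes\mu_1\qquad\text{for some }B<\infty.
\end{equation}
Random pairing is the case $B=1$. Minibatch OT with batch size $B$ also satisfies \eqref{eq:dom}: it averages over $B$ of the $B^2$ available pairs, each of which has law $\mu_0\otimes\mu_1$. By \eqref{eq:dom}, $X_t$ has a density for $t<1$. The FM loss at time $t$ of the velocity $(\nabla\Phi(z)-z)/(1-t)$ is
\[
A_t(\Phi)=(1-t)^{-2}\,\E|\nabla\Phi(X_t)-X_1|^2 .
\]

\begin{prop}[\cite{OFM}]\label{prop:ofm}
For convex $\varphi$ and all $x,y$,
\begin{equation}\label{eq:ofm}
\int_0^1\frac{|\nabla H_t\varphi([x,y]_t)-y|^2}{(1-t)^2}\rmd t=2\big[\varphi(x)+\bar\varphi(y)-x\cdot y\big].
\end{equation}
Consequently, up to constants, $\varphi^*$ is the only minimizer of $\LOFM(\varphi)=\int_0^1A_t(H_t\varphi)\rmd t$.
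\end{prop}
\begin{proof}
We include a proof to cover nonsmooth $\varphi$. Let $\tau=t/(1-t)$ and $N(\tau)=\min_{x'}\{\varphi(x')-x'\cdot y+|x'-x|^2/(2\tau)\}$. Then $N'(\tau)=-\frac12|\nabla H_t\varphi([x,y]_t)-y|^2$, $N(0+)=\varphi(x)-x\cdot y$ and $N(\infty)=-\bar\varphi(y)$. This gives \eqref{eq:ofm}. It follows that $\LOFM(\varphi)-\LOFM(\varphi^*)$ is twice the expected Fenchel--Young gap of $\varphi$ at $(X_0,\nabla\varphi^*(X_0))$.
\end{proof}

We write $m^*=\LOFM(\varphi^*)$.

\subsection{Hessian measures}

We use the Hessian measures on the graph of a subdifferential, due to Colesanti and Hug \cite{CH}; see also \cite{TW}. We recall a construction. Let $g$ be the conjugate of $\varphi+\frac12|\cdot|^2$. Then $0\le\nabla^2g\le I$, and $z\mapsto(\nabla g(z),z-\nabla g(z))$ parameterizes $\partial\varphi$. Define $\theta_j\ge0$ by
\begin{equation}\label{eq:theta}
\det\big(a\nabla^2g+b(I-\nabla^2g)\big)=\sum_{j=0}^da^{d-j}b^j\theta_j ,
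\end{equation}
and let $\Theta_j^\varphi$ be the image of $\theta_j\rmd z$ on $\partial\varphi$. A bi-Lipschitz change of variables gives the Steiner formula
\begin{equation}\label{eq:steiner}
\int f(x(z),y(z))\rmd z=\sum_{j=0}^da^{d-j}b^j\int f\rmd\Theta^\varphi_j\qquad(f\ge0),
\end{equation}
where $(x(z),y(z))\in\partial\varphi$ is determined by $ax(z)+by(z)=z$. We use four consequences.
\begin{enumerate}
\item $\Theta_0^\varphi$ is the image of Lebesgue measure under $x\mapsto(x,\nabla\varphi(x))$.
\item For smooth $\varphi$, $\Theta_j^\varphi$ is the image of $S_j(\nabla^2\varphi)\rmd x$, where $S_j$ is the $j$th elementary symmetric function of the eigenvalues.
\item The image of $\Theta_j^\varphi$ under $[\cdot,\cdot]_t$ has density at most $(1-t)^{j-d}t^{-j}$.
\item If $\varphi_n\to\varphi$, then $\Theta_j^{\varphi_n}\to\Theta_j^\varphi$ vaguely. Indeed, for $f\in C_c$ the polynomials \eqref{eq:steiner} converge pointwise, so their coefficients converge.
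\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Problem setup and learning objective}

Fix a closed convex set $Q\supset\operatorname{supp}\mu_1$ of permitted outputs. The choice $Q=\R^d$ is allowed unless stated otherwise. For $L>1$, let $\mathcal C_L$ consist of all $\Psi\in C^\infty([0,1]\times\R^d)$ such that $\Psi_t=\Psi(t,\cdot)$ satisfies
\[
0\le\nabla^2\Psi_t\le LI,\qquad\Psi_1(x)=\tfrac12|x|^2,\qquad\nabla\Psi_0(\R^d)\subset Q .
\]
The one-step generator is $T=\nabla\Psi_0$. The two losses of \cite{COFM} are
\[
\LFM(\Psi)=\int_0^1A_t(\Psi_t)\rmd t,\qquad
\Lpf(\Psi)=\int_0^1w(t)\,\E\big|\nabla\Psi_t([X_0,T(X_0)]_t)-T(X_0)\big|^2\rmd t,
\]
where $w(t)=(1-t)^k\mathbf 1_{t\le1-\delta}$, $k\ge0$ and $0\le\delta<1$. That paper takes $k=4$ and $\delta=10^{-2}$, and adds the losses with weight one.

Let $L_n\to\infty$ and $\inf_n\lambda_n>0$, and put
\[
J_n=\LFM+\lambda_n\Lpf,\qquad m_n=\inf_{\mathcal C_{L_n}}J_n .
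\]
A \emph{training sequence} is a sequence $\Psi^n\in\mathcal C_{L_n}$ with $J_n(\Psi^n)-m_n\to0$. A \emph{limit potential} is a subsequential limit of $\varphi_n=\Psi_0^n-\Psi_0^n(0)$. Along that subsequence the generators converge almost everywhere, so the generated laws converge weakly.

\subsection{The limiting objective}

Consider $\varphi(x)=|(x_1,\dots,x_j)|$, whose gradient tears space along a set of codimension $j$. At time $t$ its trajectories miss the region $|(z_1,\dots,z_j)|<t$, although the FM samples may visit it. If the tear is smoothed to have Hessian $L$, trajectories enter the region with probability of order $L^{-j}$. Inconsistency there is thus charged at the rate $\lambda/L^j$.

To treat general potentials, pass to a subsequence along which the limits
\[
\kappa_j=\lim_n\lambda_n/L_n^j\in[0,\infty],\qquad0\le j\le d,
\]
exist. For convex $\varphi,\Phi$ and $0<t<1$, with the convention $0\cdot\infty=0$, define
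\begin{align*}
P_{j,t}(\varphi,\Phi)&=\int|\nabla\Phi([x,y]_t)-y|^2\,\gamma(x)\rmd\Theta_j^\varphi(x,y),\\
\mathcal E_t(\varphi,\Phi)&=A_t(\Phi)+w(t)\sum_{j=0}^d\kappa_jP_{j,t}(\varphi,\Phi),\qquad
\F_\kappa(\varphi)=\int_0^1\inf_{\Phi\text{ convex}}\mathcal E_t(\varphi,\Phi)\rmd t .
\end{align*}
The gradient in $P_{j,t}$ exists $\Theta_j^\varphi$-almost everywhere by property~3.

\begin{theorem}[Limit of the training problem]\label{thm:limit}
\leavevmode
\begin{enumerate}
\item[(a)] For every training sequence, $(\varphi_n)$ is precompact. Every limit potential satisfies $\F_\kappa(\varphi)\le\limsup m_n\le m^*$.
\item[(b)] If $\pi=\mu_0\otimes\mu_1$ and $Q$ is compact, then
\[
m_n\longrightarrow\min\{\F_\kappa(\varphi):\varphi\text{ convex},\ \nabla\varphi\in Q\text{ a.e.}\},
\]
and every limit potential attains the minimum.
\end{enumerate}
\end{theorem}

Thus, for $L^j\ll\lambda\ll L^{j+1}$, consistency becomes a hard constraint on the supports of $\Theta_0,\dots,\Theta_j$. On the rest of the graph, only convexity restricts the velocity.

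\subsection{Connection to optimal transport}

A tear moves the potential away from $\varphi^*$, which has a cost. The next theorem shows that the freedom gained inside it can be worth more. We remove the time cutoff, so that exact consistency gives the OFM problem.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\delta=0$ and let $\pi$ satisfy \eqref{eq:dom}.
\begin{enumerate}
\item[(a)] If $\lambda_n/L_n^d\to\infty$, then $m_n\to m^*$, and $\nabla\Psi_0^n\to\nabla\varphi^*$ almost everywhere for every training sequence.
\item[(b)] Suppose that $\mu_1$ is supported on a convex body $K$, where it has a density between two positive constants. If $\sup_n\lambda_n/L_n^d<\infty$, then $\limsup m_n<m^*$. If also $\lambda_n/L_n^j\to\infty$ for some $j\in\{0,\dots,d-1\}$, then every limit potential satisfies
\[
\max_x\dim\partial\varphi(x)\ge j+1\qquad\text{and}\qquad(\nabla\varphi)_\#\mu_0\ne\mu_1 .
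\]
\end{enumerate}
In particular, for the targets in (b) and $\lambda_n\to\infty$, the generators converge to the Brenier map if and only if $\lambda_n/L_n^d\to\infty$.
\end{theorem}

For these targets the Brenier map is continuous. Below the threshold, as $\lambda_n\to\infty$, every limiting generator is discontinuous. A larger weight only raises the guaranteed codimension of its tears.

\begin{remark}
The theorem exhibits a Lavrentiev-type gap. With $\delta=0$, a smooth potential with $\Lpf=0$ has $\LFM\ge m^*$. For the targets in (b), however,
\[
\sup_{\lambda>0}\ \inf_{L>1}\ \inf_{\mathcal C_L}\,(\LFM+\lambda\Lpf)<m^*,
\]
as one sees by taking $\lambda_n=L_n\to\infty$. The exactly consistent problem is therefore not the large-weight limit of the penalized one.
\end{remark}

\subsection{Singularity of the generated distribution}

When tears along hypersurfaces go unpenalized, no nondegenerate part of the map survives.

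\begin{theorem}[Singular limit]\label{thm:singular}
Let $\delta>0$, let $\pi=\mu_0\otimes\mu_1$, and let $Q$ be compact. Suppose that $\lambda_n\to\infty$ and $\lambda_n/L_n\to0$. Then every limit potential satisfies $\det D^2\varphi=0$ almost everywhere, and $(\nabla\varphi)_\#\mu_0$ is singular with respect to Lebesgue measure.
\end{theorem}

No regularity of $\mu_1$ is required. If $\mu_1$ has a density, the limiting law is at total variation distance one from it. The theorem also covers minimization over $\bigcup_L\mathcal C_L$ with no prescribed Hessian bound, since near-minimizers then form a training sequence for sufficiently fast $L_n$. The conclusion recalls the degeneracy of convex minimizers in Newton's resistance problem \cite{BFK}, although its cause here is different.

\section{Conclusion}\label{sec:concl}

The pushforward consistency loss controls a tear of codimension $j$ only at the scale $\lambda\asymp L^j$. This gives the threshold $\lambda\gg L^d$ for recovering OT, and singular limits for $1\ll\lambda\ll L$. A bound on the Hessian is thus an essential part of the objective, and relaxing it too quickly destroys convergence.

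The analysis has limitations. It concerns global minimizers of the population loss in fixed dimension, and gives no rates. It does not predict the output of a particular finite network, and so does not contradict the experiments of \cite{COFM}. For a fixed weight, Theorem~\ref{thm:limit} identifies the limiting problem, but we do not prove that its solutions are singular. That question, and Theorem~\ref{thm:singular} without a time cutoff, remain open.

\appendix
\section{Proofs of Theorems}\label{app}

\subsection{Proof of Theorem~\ref{thm:limit}}

Convex functions form a Polish space. The map $(t,\Phi)\mapsto\mathcal E_t(\varphi,\Phi)$ is Borel, as one sees by using one-sided partial derivatives for $\nabla\Phi$. Its infimum over $\Phi$ is therefore Lebesgue measurable in $t$ and admits measurable $\eps$-minimizers \cite[Propositions 7.47 and 7.50]{BS}.

\begin{lem}[Lower bound]\label{lem:lower}
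If $\Psi^n\in\mathcal C_{L_n}$ and $\sup J_n(\Psi^n)<\infty$, then $(\varphi_n)$ is precompact. If $\varphi_n\to\varphi$, then $\F_\kappa(\varphi)\le\liminf J_n(\Psi^n)$.
\end{lem}

\begin{proof}
\emph{Step 1: a local bound.} For $\varrho>0$ and $t_1<1$ there is $C$ such that every convex $\Phi$ satisfies
\begin{equation}\label{eq:local}
|p|^2\le C(1+A_t(\Phi))\qquad\text{for }t\le t_1,\ |z|\le\varrho,\ p\in\partial\Phi(z).
\end{equation}
To see this, let $|X_1|\le R_1$ and $N=\sqrt d\,(2+R_1+\varrho)$. Choose a signed coordinate vector $e$ with $p\cdot e\ge|p|/\sqrt d$. The event $|(1-t)X_0-Ne|\le1$ has probability bounded below. Hence some $z'$ within $1+R_1$ of $Ne$ has $|\nabla\Phi(z')|^2\le C(1+A_t(\Phi))$. Now $|p|\le p\cdot(z'-z)\le\nabla\Phi(z')\cdot(z'-z)$, which proves \eqref{eq:local}.

\emph{Step 2: compactness.} Let $T_n=\nabla\varphi_n$ and $t_1=(1-\delta)/2$. If $|x|\le\varrho$ and $t\le t_1/(1+|T_n(x)|)$, then $|[x,T_n(x)]_t|\le\varrho+1$. By \eqref{eq:local},
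\[
|T_n(x)|^2\le2|\nabla\Psi^n_t([x,T_n(x)]_t)-T_n(x)|^2+C(1+A_t(\Psi_t^n)).
\]
Integrating over these $(t,x)$ gives $\int_{\Bl_\varrho}|T_n|^2/(1+|T_n|)\rmd x\le C(1+J_n(\Psi^n))$. The gradients are thus bounded in $L^1_{\rm loc}$, and convexity gives precompactness.

\emph{Step 3: lower semicontinuity.} By Fatou's lemma it suffices to fix $t\in(0,1)$ and bound the lower limit of $A_t(\Psi^n_t)+\lambda_nw(t)P_{0,t}(\varphi_n,\Psi_t^n)$. Assume that it is finite and pass to a subsequence attaining it. By \eqref{eq:local} we may assume that $\Psi_t^n-\Psi_t^n(0)\to\Phi$. The gradients converge almost everywhere and are locally bounded, so $A_t(\Phi)\le\liminf A_t(\Psi_t^n)$. We claim that for every $j$,
\begin{equation}\label{eq:claim}
\liminf_nL_n^jP_{0,t}(\varphi_n,\Psi_t^n)\ge P_{j,t}(\varphi,\Phi).
\end{equation}

A matrix $0\le M\le LI$ satisfies the Bonferroni inequality
\[
L^j\ge S_j(M)-\frac jL\,S_{j+1}(M),\qquad S_{d+1}=0 .
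\]
Indeed, the right side is affine in each eigenvalue. When $i$ eigenvalues equal $L$ and the others vanish, the inequality reads $1\ge\binom ij-j\binom i{j+1}$, which holds.

Take $\chi\in C_c(\R^{2d};[0,1])$ and set $f_n=\chi(x,y)\gamma(x)|\nabla\Psi_t^n([x,y]_t)-y|^2$. By property~2,
\[
L_n^jP_{0,t}(\varphi_n,\Psi_t^n)\ge\int f_n\rmd\Theta_j^{\varphi_n}-\frac j{L_n}\int f_n\rmd\Theta_{j+1}^{\varphi_n},
\]
where $\Theta_{d+1}=0$. The last integral is bounded by property~3. In the first integral, replace $\nabla\Psi_t^n$ by a continuous field close to $\nabla\Phi$ in $L^2_{\rm loc}$. Property~3 bounds the error uniformly for large $n$, and property~4 then shows that the integral converges to $\int\chi\gamma\,|\nabla\Phi([x,y]_t)-y|^2\rmd\Theta_j^\varphi$. Letting $\chi\uparrow1$ proves \eqref{eq:claim}.

It follows that $\liminf\lambda_nP_{0,t}(\varphi_n,\Psi^n_t)\ge\max_j\kappa_jP_{j,t}(\varphi,\Phi)$. At most one $\kappa_j$ lies in $(0,\infty)$, so this maximum equals the sum.
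\end{proof}

\begin{lem}[Upper bound]\label{lem:upper}
Let $\varphi$ be convex and Lipschitz with $\nabla\varphi\in Q$, and let $(\Phi_t)$ be a measurable family of convex functions. Suppose that
\[
G(x,y)=\int_0^1(1-t)^{-2}|\nabla\Phi_t([x,y]_t)-y|^2\rmd t
\]
belongs to $L^1(\mu_0\otimes\mu_1)$. Then $\limsup m_n\le\int_0^1\mathcal E_t(\varphi,\Phi_t)\rmd t$.
\end{lem}

\begin{proof}
Assume that the right side is finite.

\emph{Step 1: truncation.} Let $R/2$ bound $|\nabla\varphi|$ and $|X_1|$. Let $\Phi_t^R$ be the supremum of the affine minorants of $\Phi_t$ with slope of norm at most $R$, or zero if there are none. Its gradient equals $\nabla\Phi_t$ wherever $|\nabla\Phi_t|\le R$. Elsewhere, $|\nabla\Phi_t^R-y|\le3|\nabla\Phi_t-y|$ for $|y|\le R/2$. Dominated convergence as $R\to\infty$ therefore reduces the lemma to uniformly Lipschitz $\Phi_t$. All $P_{j,t}(\varphi,\Phi_t)$ are then bounded in $t$. Indeed, $\gamma(x)\le C\gamma((x+y)/2)$ on $\partial\varphi$, so $\int\gamma(x)\rmd\Theta_j^\varphi<\infty$ by property~3.

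\emph{Step 2: smoothing the tears.} Put
\[
\eps=1/L_n,\quad a=1+\eps,\quad c=a(1-t)+(1-\eps)t,\quad t'=(1-\eps)t/c ,
\]
and define $\Psi_0=\mathcal M_{a,\eps}\varphi$ and $\Psi_t=\mathcal M_{c,\eps}\Phi_{t'}$ for $0<t<1$. These functions have bounded, $L_n$-Lipschitz gradients, and $\nabla\Psi_0\in Q$. Since $[ax+\eps y,y]_t=c[x,y]_{t'}+\eps y$, inequality \eqref{eq:res} gives
\begin{equation}\label{eq:transfer}
|\nabla\Psi_t([ax+\eps y,y]_t)-y|\le|\nabla\Phi_{t'}([x,y]_{t'})-y|
\end{equation}
whenever the right side is defined.

The map $t\mapsto t'$ is a bijection of $(0,1)$ with $t'\le t$, so $w(t)\le w(t')$. Both $\mathrm dt'/\mathrm dt$ and $(1-t')/(1-t)$ are $1+O(\eps)$, uniformly in $t$. Also, $|ax+\eps y|^2\ge|x|^2-\eps|y|^2/2$, so
\begin{equation}\label{eq:gauss}
\gamma(ax+\eps y)\le e^{\eps|y|^2/4}\gamma(x).
\end{equation}
Apply \eqref{eq:steiner} with parameters $(a,\eps)$, followed by \eqref{eq:transfer} and \eqref{eq:gauss}. We obtain
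\[
\lambda_n\Lpf(\Psi)\le(1+O(\eps))\sum_j\frac{\lambda_n}{L_n^j}\int_0^1w(t)P_{j,t}(\varphi,\Phi_t)\rmd t .
\]
The integrals with $\kappa_j=\infty$ vanish, so the right side tends to the penalty term of $\int\mathcal E_t\rmd t$.

Similarly, $\LFM(\Psi)\le(1+O(\eps))\int G\rmd\pi^\eps$, where $\pi^\eps$ is the law of $((X_0-\eps X_1)/a,X_1)$. By \eqref{eq:dom} and \eqref{eq:gauss}, $\pi^\eps\le2B\mu_0\otimes\mu_1$ for small $\eps$. Translations and dilations are continuous in $L^1$, so $\pi^\eps\to\pi$ in total variation. Hence $\int G\rmd\pi^\eps\to\int G\rmd\pi=\int A_t(\Phi_t)\rmd t$.

\emph{Step 3: smoothness.} Fix $n$ and normalize $\Psi_t(0)=0$. Set $\Psi_t=\Psi_0$ for all $t\le\tau$ and $\Psi_t=\frac12|\cdot|^2$ for all $t\ge1-\tau$. This increases $J_n$ by at most $C_n\tau$, because $A_t(\frac12|\cdot|^2)=\E|X_1-X_0|^2$. Mollify in $(t,x)$ with an even kernel of radius less than $\tau/2$, and subtract a constant. The result belongs to $\mathcal C_{L_n}$. As the radius tends to zero, its gradients converge locally uniformly for $t=0$ and for almost every $t$. They have uniformly linear growth and equal the identity near $t=1$. Dominated convergence, followed by $\tau\to0$, gives $m_n\le J_n(\Psi)$ for the family of Step~2.
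\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Apply Lemma~\ref{lem:upper} to $\varphi^*$ and $\Phi_t=H_t\varphi^*$. All $P_{j,t}$ vanish, and $G$ is integrable by \eqref{eq:ofm}. Thus $\limsup m_n\le m^*$, and Lemma~\ref{lem:lower} gives (a).

In (b), every competitor $\varphi$ is Lipschitz, and finiteness of $\int A_t(\Phi_t)\rmd t$ is exactly the integrability of $G$. Applying Lemma~\ref{lem:upper} to measurable near-minimizers gives $\limsup m_n\le\inf\F_\kappa$. Lemma~\ref{lem:lower}, along subsequences, gives the reverse inequality and the minimality of limit potentials.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{lem}\label{lem:pin}
If $\dim\partial\varphi(x)\le j$ for all $x$, and $P_{i,t}(\varphi,\Phi)=0$ for all $i\le j$, then $\nabla\Phi=\nabla H_t\varphi$ almost everywhere.
\end{lem}

\begin{proof}
For $j=d$ this follows from \eqref{eq:steiner}. Let $j<d$. The condition $y\in\partial\Phi([x,y]_t)$ is closed, so it suffices to show that $\sum_{i\le j}\Theta_i^\varphi$ has support $\partial\varphi$.

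Let $(x_0,y_0)\in\partial\varphi$ and $z_0=x_0+y_0$. The function $g$ of \eqref{eq:theta} meets its tangent affine function $\ell$ at $z_0$ exactly on $x_0+\partial\varphi(x_0)$. Choose an arbitrarily small closed $(d-j)$-dimensional disc, centered at $z_0$, that meets this set only at $z_0$. On this disc and all nearby parallel translates, the minimum of $g-\ell$ on the rim exceeds its value at the center. The gradient of each restriction therefore covers a $(d-j)$-dimensional ball. By the area formula and Fubini's theorem, $\operatorname{rank}\nabla^2g\ge d-j$ on a set of positive measure near $z_0$. At each point of that set, $\theta_i>0$ for $i=d-\operatorname{rank}\nabla^2g\le j$.
\end{proof}

\begin{lem}[A profitable cavity]\label{lem:cavity}
Let $\mu_1$ be as in Theorem~\ref{thm:threshold}(b), and let $\kappa<\infty$. There are $\varphi$ and $(\Phi_t)$ satisfying the hypotheses of Lemma~\ref{lem:upper}, with $P_{j,t}(\varphi,\Phi_t)=0$ for $j<d$ and
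\[
\int_0^1\big[A_t(\Phi_t)+\kappa P_{d,t}(\varphi,\Phi_t)\big]\rmd t<m^* .
\]
\end{lem}

\begin{proof}
Let the density of $\mu_1$ lie in $[c_-,c_+]$ on $\Omega=\operatorname{int}K$, and put $u=\overline{\varphi^*}$. For this source and target, $\nabla\varphi^*$ is a homeomorphism from $\R^d$ onto $\Omega$ \cite[Theorem 1]{CF}. Thus $u\in C^1(\Omega)$, and $|\nabla u|\to\infty$ at $\partial\Omega$. Since $(\nabla u)_\#\mu_1=\mu_0$, we have $\nabla u\in L^p(\Omega)$ for all $p<\infty$. The Monge--Amp\`ere equation holds almost everywhere \cite{McC}, so $D^2u>0$ almost everywhere.

\emph{Step 1: choosing the location.} The derivative of $u$ along a chord of $\Omega$ tends to $\pm\infty$ at its ends \cite[Lemma 26.2]{Rock}. Integrating over parallel chords shows that the measure $\Delta u$ has infinite mass in $\Omega$.

The function $\beta=\operatorname{dist}(\cdot,\partial\Omega)$ is concave on $K$. Put $\mathbf n=-\nabla\beta$, which is a unit vector almost everywhere, and $q=\mathbf n\cdot\nabla u$. The level sets of $\beta$ bound convex subsets of $K$, so their areas are bounded. By the coarea formula, $\int_\Omega\eps\beta^{\eps-1}\le C_K$ for all $0<\eps<1$. H\"older's inequality then shows that $\beta^{\eps-1}q$ is integrable. Testing $\Delta u$ with $(\beta^\eps-\sigma)_+$ and letting $\sigma\downarrow0$ gives
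\[
I_\eps:=\int_\Omega\beta^\eps\rmd(\Delta u)=\int_\Omega\eps\beta^{\eps-1}q\rmd y<\infty .
\]
By Fatou's lemma, $I_\eps\to\infty$ as $\eps\to0$. Since $\operatorname{tr}D^2u\rmd y\le\Delta u$,
\[
\int_\Omega\eps\beta^{\eps-1}\Big(q-\frac{\beta\operatorname{tr}D^2u}{2\eps}\Big)\rmd y\ge\frac{I_\eps}2 .
\]
The bracket is therefore at least $I_\eps/(2C_K)$ on a set of positive measure. Choose $y_0$ in this set such that $\beta$ is differentiable at $y_0$ and $M=D^2u(y_0)>0$. From now on $\beta,\mathbf n,q$ denote values at $y_0$. With $x_0=\nabla u(y_0)$ and $s_0=4\beta/q$,
\begin{equation}\label{eq:location}
|x_0|\ge q\ge I_\eps/(2C_K),\qquad s_0\|M\|\le8\eps .
\end{equation}
For small $\eps$ we consequently have
\begin{equation}\label{eq:tail}
\kappa\gamma(x_0)\le1,\qquad Bc_+\,\mathbb P(\mathbf n\cdot X_0\ge q/2)\le c_-/2 .
\end{equation}

\emph{Step 2: opening the cavity.} Let $\varphi$ be the conjugate of
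\[
u_h(y)=\max\{u(y),\,u(y_0)+x_0\cdot(y-y_0)+h^2\}.
\]
Then $\nabla\varphi\in K$ and $\varphi\le\varphi^*$. The set $C_h=\partial\varphi(x_0)$ is where the second entry attains the maximum. Let $E_h=\{y:|M^{1/2}(y-y_0)|\le h\}$. For small $h$, the second-order expansion of $u$ gives $E_h\subset\operatorname{int}C_h$ and $C_h\subset E_{2h}\subset\Bl(y_0,\beta)$. Since $u_h\le u+h^2\mathbf 1_{C_h}$, identity \eqref{eq:ofm} yields
\begin{equation}\label{eq:cost}
\LOFM(\varphi)-m^*\le2^{d+1}c_+h^2|E_h| .
\end{equation}

\emph{Step 3: changing the velocity inside it.} Fix a nonzero $\chi\in C_c^\infty(\Bl_1)$ with $\chi\ge0$ and $\|\nabla^2\chi\|\le1$, and set
\[
\eta(y)=\frac{h^2}{\|M\|}\,\chi\Big(\frac{M^{1/2}(y-y_0)}h\Big),\qquad V=\int\eta=c_d\frac{h^2|E_h|}{\|M\|}.
\]
Then $\|\nabla^2\eta\|\le1$ and $\int|\nabla\eta|^2=-\int\eta\Delta\eta\le Vd$. Write $s=(1-t)/t$. For $0<b\le1/s_0$, define
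\[
\Phi_t(z)=H_t\varphi(z)+\mathbf 1_{s\le s_0}\,b(1-t)\,\eta\Big(\frac{z-(1-t)x_0}t\Big).
\]
The added term is supported in the interior of $[x_0,C_h]_t$, where $\nabla^2H_t\varphi=I/t$. Its Hessian has norm at most $bs/t\le1/t$, so $\Phi_t$ is convex. Its gradient is $O(1-t)$, so $G$ is integrable by \eqref{eq:ofm}. For $y\in C_h$ and $s\le s_0$,
\[
\nabla\Phi_t([x_0,y]_t)=y+bs\nabla\eta(y).
\]
By \eqref{eq:steiner}, on $\{x_0\}\times C_h$ the measure $\Theta_d^\varphi$ is Lebesgue measure in $y$, and the other $\Theta_j^\varphi$ vanish. Hence $P_{j,t}=0$ for $j<d$. Since $s^2|\mathrm dt|\le|\mathrm ds|$, \eqref{eq:tail} gives $\kappa\int P_{d,t}\rmd t\le b^2s_0Vd$.

Let $Y_s=X_1+s(X_0-x_0)$, so that $X_t=[x_0,Y_s]_t$. When $Y_s\in C_h$, we have $\nabla H_t\varphi(X_t)-X_1=s\,\partial_sY_s$. Using $|\mathrm dt|/(1-t)^2=|\mathrm ds|/s^2$, we find
\begin{equation}\label{eq:gain}
\int_0^1A_t(\Phi_t)\rmd t-\LOFM(\varphi)=2b\big(\E\eta(Y_{s_0})-\E\eta(X_1)\big)+b^2\int_0^{s_0}\E|\nabla\eta(Y_s)|^2\rmd s .
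\end{equation}
By \eqref{eq:dom}, the density of $Y_s$ at $y$ is at most $Bc_+\mathbb P(y+s(x_0-X_0)\in K)$. Concavity of the distance function gives $K\subset\{y':\mathbf n\cdot(y'-y_0)\le\beta\}$. For $y\in E_h$ and $s=s_0$, the event therefore forces $\mathbf n\cdot X_0\ge q-2\beta/s_0=q/2$. By \eqref{eq:tail}, $\E\eta(Y_{s_0})\le c_-V/2$, whereas $\E\eta(X_1)\ge c_-V$.

The sum of \eqref{eq:gain} and the penalty is thus at most
\[
-bc_-V+b^2s_0(Bc_++1)Vd .
\]
Take $b=c_1/s_0$, where $c_1=c_-/(2d(Bc_++1))\le1$. By \eqref{eq:location}, this bound is
\[
-\frac{c_1c_-V}{2s_0}\le-\frac{c_1c_-c_d}{16\eps}\,h^2|E_h| .
\]
The constants do not depend on $\eps$. For small $\eps$ the gain exceeds the cost \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In (a), every $\kappa_j$ is infinite and $w>0$ on $(0,1)$. Lemma~\ref{lem:pin} gives $\F_\kappa=\LOFM$. By Theorem~\ref{thm:limit}(a) and Proposition~\ref{prop:ofm}, $\varphi_n\to\varphi^*$. Lemma~\ref{lem:lower} then gives $m_n\to m^*$.

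In (b), apply Lemma~\ref{lem:cavity} with $\kappa=\sup\lambda_n/L_n^d$. Lemma~\ref{lem:upper}, used along subsequences on which the $\kappa_i$ exist, gives $\limsup m_n<m^*$. Hence every limit potential has $\F_\kappa(\varphi)<m^*$. Suppose that $\kappa_j=\infty$, so that $\kappa_i=\infty$ for all $i\le j$. If all subdifferentials of $\varphi$ had dimension at most $j$, Lemma~\ref{lem:pin} would give $\F_\kappa(\varphi)=\LOFM(\varphi)\ge m^*$, a contradiction. Since $\varphi^*$ is $C^1$, we have $\varphi\ne\varphi^*$. Uniqueness of the Brenier map then gives $(\nabla\varphi)_\#\mu_0\ne\mu_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:singular}}

Let $\mathcal D_\varphi$ be the set where $\varphi$ is differentiable. Call a convex $\Phi$ \emph{$t$-compatible} with $\varphi$ if $P_{0,t}(\varphi,\Phi)=0$. Equivalently,
\[
\nabla\varphi(x)\in\partial\Phi([x,\nabla\varphi(x)]_t)
\]
for almost every $x$, and then by continuity for all $x\in\mathcal D_\varphi$.

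We will lower the energy by opening a crack around a small ball. The minimizer may already have a dense set of cracks, so we first bound the freedom that they allow. The factor $t$ in the next estimate is needed to treat times near zero.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $\Phi$ be $t$-compatible with $\varphi$, and put $W(x)=(\Phi-H_t\varphi)([x,\nabla\varphi(x)]_t)$. If $x,x'\in\mathcal D_\varphi$ and $|x-x'|\le s$, then
\[
|W(x)-W(x')|\le C_d\,t\,\omega^2,\qquad\omega=\operatorname{diam}\partial\varphi(\Bl(x,4s)).
\]
\end{lem}

\begin{proof}
Consider two points of $\mathcal D_\varphi$. Let $\Delta x$ and $\Delta y$ be the differences of the points and of their gradients, and let $\Delta z=[\Delta x,\Delta y]_t$. The functions $\Phi$ and $H_t\varphi$ share a subgradient at each of the two transported points. Their increments therefore lie in a common interval of length $\Delta y\cdot\Delta z$. Thus
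\begin{equation}\label{eq:step}
|\Delta W|\le\Delta y\cdot\Delta x+t|\Delta y|^2 .
\end{equation}
Let $s_i=is/N$ and $f_0=0$. For $1\le i\le N$ and $\zeta\in\Bl_3$, put
\[
f_i(\zeta)=\frac{\varphi(x+s_i\zeta)-\varphi(x)}{s_i}-\nabla\varphi(x)\cdot\zeta .
\]
These functions are convex, $\omega$-Lipschitz, nondecreasing in $i$, and at most $3\omega$. Fix a cutoff $0\le\chi\in C_c^\infty(\Bl_3)$ equal to one on $\Bl_2$. Since $f_{i+1}$ is subharmonic, testing its Laplacian with $\chi(f_{i+1}-f_i)\ge0$ gives
\[
\int\chi\,\nabla f_{i+1}\cdot\nabla(f_{i+1}-f_i)\le\omega\int|\nabla\chi|\,(f_{i+1}-f_i).
\]
Use $|b-a|^2=|a|^2-|b|^2+2b\cdot(b-a)$ and sum over $i$. Both sums telescope, and
\[
\sum_{i<N}\int\chi\,|\nabla f_{i+1}-\nabla f_i|^2\le2\omega\int|\nabla\chi|f_N\le C_d\omega^2 .
\]
For almost every $\zeta$, sum \eqref{eq:step} along the points $x+s_i\zeta$. The first terms total at most $3\omega s/N$, and $\Delta y=\nabla f_{i+1}(\zeta)-\nabla f_i(\zeta)$. Letting $N\to\infty$ yields
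\[
\int_{\Bl_2}|W(x+s\zeta)-W(x)|\rmd\zeta\le C_dt\omega^2 .
\]
The same estimate holds at $x'$. Average both over $\Bl(x,s)\subset\Bl(x,2s)\cap\Bl(x',2s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Here $\kappa=(\infty,0,\dots,0)$. Put $t_*=1-\delta$. By Theorem~\ref{thm:limit}(b), a limit potential $\varphi$ minimizes
\begin{equation}\label{eq:reduced}
\int_0^{t_*}\inf\{A_t(\Phi):\Phi\text{ is $t$-compatible with }\varphi\}\rmd t
\end{equation}
subject to $\nabla\varphi\in Q$, since later times contribute a constant. Suppose that \eqref{eq:alex} holds at some $x_0$ with $M=D^2\varphi(x_0)>0$. Then $y_0=\nabla\varphi(x_0)$ lies in the interior of $Q$. Let $\nu$ be the least eigenvalue of $M$, and set
\[
p(x)=\tfrac12x\cdot Mx,\qquad F_t=(1-t)I+tM,\qquad z_t=[x_0,y_0]_t .
\]

\emph{Step 1: rescaling.} For $t\le t_*$ and a $t$-compatible $\Phi$, let
\[
\hat\varphi(x)=\frac{\varphi(x_0+rx)-\varphi(x_0)-ry_0\cdot x}{r^2},\qquad
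\hat\Phi(z)=\frac{\Phi(z_t+rz)-\Phi(z_t)-ry_0\cdot z}{r^2}.
\]
This preserves compatibility. In Steps 1 and 2, $o(1)$ refers to $r\to0$ and is uniform in $t$, in $\Phi$, and on bounded sets. By \eqref{eq:alex}, $\hat\varphi=p+o(1)$ and $\partial\hat\varphi=\nabla p+o(1)$. On $\partial\hat\varphi$ we have $x\cdot y\ge0$, and hence $|x|\le|[x,y]_t|/\delta$.

Suppose that $\partial\hat\varphi$ is within $\eps$ of $\nabla p$ on a large fixed ball. Lemma~\ref{lem:rigid} with $s=\eps$ has $\omega=O(\eps)$. Chaining $O(1/\eps)$ steps from $W(0)=0$ gives $W=O(t\eps)$ on a smaller ball.

This bound extends to the gaps. Any $y\in\partial\hat\varphi(x)$ is a convex combination of limits $y_i$ of nearby gradients \cite[Theorem 25.6]{Rock}, and the bound holds at each $[x,y_i]_t$ by continuity. Convexity bounds $\hat\Phi([x,y]_t)$ from above, and the subgradient $y_1$ at $[x,y_1]_t$ bounds it from below. Since $H_t\hat\varphi([x,y]_t)=(1-t)\hat\varphi(x)+t|y|^2/2$, the additional error is $O(t\eps^2)$. Therefore
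\begin{equation}\label{eq:blowup}
\hat\Phi=H_t\hat\varphi+t\,o(1).
\end{equation}
In particular $\hat\Phi=H_tp+o(1)$, and convexity gives $\partial\hat\Phi(z)=MF_t^{-1}z+o(1)$.

\emph{Step 2: inserting a crack.} Fix a small $h>0$, and put
\[
\ell(x)=(|x|-1)_+,\qquad g=p+\tfrac\nu2(h^2-\ell^2).
\]
Then $g$ is convex and $\nabla^2g\le M$. Let $\{f_1,f_2\}=\{\hat\varphi,g\}$, in either order. For $x\in\mathcal D_{\hat\varphi}$, put $y=\nabla f_1(x)$ and $v=y-\nabla f_2(x)$, so that $|v|=\nu\ell(x)+o(1)$. Both choices of $f_2$ satisfy
\[
f_2(x+e)\le f_2(x)+\nabla f_2(x)\cdot e+\tfrac12\|M\||e|^2+|e|\,o(1).
\]
Test the minimum defining $H_tf_2$ with $x+t\theta v$, where $\theta=1/(1+\|M\|)$. This gives
\[
(H_tf_1-H_tf_2)([x,y]_t)\ge(1-t)(f_1-f_2)(x)+\tfrac12\theta t(1-t)|v|^2-t\,o(1).
\]
Now $|f_1-f_2|=\frac\nu2|h^2-\ell^2|+o(1)$, $|h^2-\ell^2|+\ell^2\ge h^2$, and $\theta\nu\le1$. With $c_0=\delta\theta\nu^2/4$, it follows that
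\begin{equation}\label{eq:slack}
f_1(x)\ge f_2(x)\quad\Longrightarrow\quad(H_tf_1-H_tf_2)([x,\nabla f_1(x)]_t)\ge t\,(2c_0h^2-o(1)).
\end{equation}
This slack lets us shift the potential inside the crack by a time-dependent constant.

Choose a measurable $\sigma_t$ with $|\sigma_t|\le c_0th^2$, and let $\zeta_t=H_tg+\sigma_t-H_tp$. Testing $H_tg(F_tx)$ with $x$, and using \eqref{eq:res}, we get
\begin{equation}\label{eq:zeta}
\zeta_t(F_tx)\le(1-t)\tfrac\nu2(h^2-\ell(x)^2)+\sigma_t,\qquad|\nabla\zeta_t(F_tx)|\le\nu\ell(x).
\end{equation}
The first relation is an equality for $|x|\le1$. Since $|\sigma_t|\le(1-t)\nu h^2/4$, the function $\zeta_t$ is positive on $F_t\Bl_1$ and negative outside $F_t\Bl_{1+2h}$, uniformly in $t$. Define
\[
\varphi'=\begin{cases}\max(\hat\varphi,g)&\text{on }\Bl_2,\\ \hat\varphi&\text{elsewhere,}\end{cases}
\qquad
\Phi'=\begin{cases}\max(\hat\Phi,H_tg+\sigma_t)&\text{on }F_t\Bl_3,\\ \hat\Phi&\text{elsewhere.}\end{cases}
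\]
For small $r$, both functions are unchanged near the boundaries of these sets, so they are convex.

They are also compatible. Consider a point $x$ where $\hat\varphi$ and $\varphi'$ are differentiable.
\begin{itemize}
\item If $\varphi'(x)>\hat\varphi(x)$, then $|x|<1+2h$ and $z=[x,\nabla g(x)]_t\in F_t\Bl_3$. By \eqref{eq:blowup} and \eqref{eq:slack}, $\Phi'=H_tg+\sigma_t$ near $z$. Its gradient at $z$ is $\nabla g(x)=\nabla\varphi'(x)$.
\item Otherwise $\nabla\varphi'(x)=\nabla\hat\varphi(x)$. Let $z=[x,\nabla\hat\varphi(x)]_t$. If $z\in F_t\Bl_3$, then $x$ lies in a fixed bounded set and $\hat\varphi(x)\ge g(x)$, so the same estimates give $\Phi'(z)=\hat\Phi(z)$. For other $z$ this equality holds by definition. Since $\Phi'\ge\hat\Phi$, the required subgradient is preserved.
\end{itemize}

We next cancel the mean of the perturbation to leading order. Fix $\chi\in C_c^\infty(\Bl_{1/2})$ with $\int\chi=\nu|\Bl_1|/2$, and set
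\[
\tilde\varphi=\varphi'-h^2\chi,\qquad\tilde\Phi=\Phi'+\psi_t,\qquad\psi_t=H_t(p-h^2\chi)-H_tp .
\]
Up to constants, $\varphi'=p$ on $\Bl_1$ and $\Phi'=H_tp$ on $F_t\Bl_1$. The function $\psi_t$ is supported in $F_t\Bl_{1/2}$, and only trajectories starting in $\Bl_1$ reach $F_t\Bl_1$. For small $h$, the new pair is therefore convex and compatible. Strong convexity of the minimization defining $H_tp$, together with \eqref{eq:res}, gives
\begin{equation}\label{eq:psi}
\psi_t(F_tx)=-(1-t)h^2\chi(x)+O(h^4),\qquad\nabla\psi_t=O(h^2).
\end{equation}
Undo the rescaling and call the resulting functions $\varphi^r$ and $\Phi^r$. The potential $\varphi^r$ does not depend on $t$ or $\Phi$. Its new gradient values are within $O(r)$ of $y_0$, so they belong to $Q$.

\emph{Step 3: the change of energy.} Fix $t$. As $r\to0$, the function $\xi=\tilde\Phi-\hat\Phi$ converges uniformly to $\xi_t=(\zeta_t)_++\psi_t$. It is supported in $F_t\Bl_3$. By convexity of $\tilde\Phi$ and $\hat\Phi$, its gradient is bounded and converges in $L^2$. These statements are uniform in $\Phi$. From \eqref{eq:zeta} and \eqref{eq:psi}, uniformly in $t$,
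\begin{equation}\label{eq:moments}
\int\xi_t=\sigma_t|\Bl_1|\det F_t+O(h^3),\qquad\int|\nabla\xi_t|^2=O(h^3).
\end{equation}

Let $\rho_t$ be the density of $X_t$, and let $D_t(z)=\E[X_1\mid X_t=z]$. Both are smooth on $[0,t_*]\times\R^d$. Up to a constant, $(1-t)^2A_t(\Phi)=\int|\nabla\Phi-D_t|^2\rho_t$. Put
\[
U_t(z)=\rho_t(z)\big(y_0+MF_t^{-1}(z-z_t)-D_t(z)\big).
\]
When $A_t(\Phi)<\infty$, expanding the square and integrating the term containing $U_t$ by parts gives
\begin{equation}\label{eq:expand}
\frac{(1-t)^2}{r^{d+2}}\big(A_t(\Phi^r)-A_t(\Phi)\big)\longrightarrow-2\operatorname{div}U_t(z_t)\int\xi_t+\rho_t(z_t)\int|\nabla\xi_t|^2 .
\end{equation}
The convergence is uniform in $\Phi$, and the left side is bounded uniformly in $t$, $\Phi$ and small $r$.

The density $\rho_t$ solves the continuity equation with velocity $(D_t(z)-z)/(1-t)$. The affine flow $x\mapsto z_t+F_tx$ has velocity $(y_0+MF_t^{-1}(z-z_t)-z)/(1-t)$. Hence
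\[
\Lambda(t):=\rho_t(z_t)\det F_t\qquad\text{satisfies}\qquad(1-t)\Lambda'(t)=\det F_t\,\operatorname{div}U_t(z_t).
\]
Choose $\sigma_t=c_0th^2\operatorname{sign}\Lambda'(t)$. Take the infimum over $\Phi$ in \eqref{eq:reduced}, and apply \eqref{eq:moments}, \eqref{eq:expand} and Fatou's lemma. We obtain
\[
\limsup_{r\to0}\frac{\F_\kappa(\varphi^r)-\F_\kappa(\varphi)}{r^{d+2}}\le-2c_0|\Bl_1|\,h^2\int_0^{t_*}\frac{t\,|\Lambda'(t)|}{1-t}\rmd t+O(h^3).
\]
Since $\varphi$ is a minimizer and $h$ is arbitrarily small, $\Lambda$ is constant on $[0,t_*]$.

\emph{Step 4: the contradiction.} With $\tau=t/(1-t)$, random pairing gives
\[
\Lambda(t)=\det(I+\tau M)\int\gamma\big(x_0+\tau(y_0-y)\big)\rmd\mu_1(y).
\]
The integral is an entire function of $\tau$, because $\mu_1$ has compact support. The product equals $\gamma(x_0)>0$ at $\tau=0$ and vanishes at $\tau=-1/\nu$. It cannot be constant on an interval.

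Thus $\det D^2\varphi(x)=0$ at every point where \eqref{eq:alex} holds. At such a point, $\partial\varphi(\Bl(x,r))$ has volume $o(r^d)$. By the Vitali covering lemma, the image of these points under $\nabla\varphi$ is Lebesgue null. This image carries $(\nabla\varphi)_\#\mu_0$.
\end{proof}

\end{document}
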